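# A short proof of the limit theorem for regularisation parameters of shrinkage estimators of discrete probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider shrinkage of the maximum likelihood estimator of a fixed, strictly positive distribution on a finite set, towards either the uniform distribution or the product of the empirical marginals. Łazęcka and Mielniczuk (2022) found the limits of the plug-in and cross-validation regularisation parameters under independent sampling. We give a short, self-contained proof of their full result. It rests on the fact that the difference between an empirical table and the product of its marginals is a sample covariance matrix. The shift formula for covariances gives both parameters in closed form, and the limits then follow from the law of large numbers and the central limit theorem. The closed forms also show that, for both targets, the cross-validation parameter is at least as large as the plug-in parameter whenever it is defined.

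**Keywords** Discrete distribution · Shrinkage estimator · Regularisation parameter · Cross-validation · Sample covariance · Gini index

## 1 Introduction

Our goal is to prove, with as little computation as possible, the limit theorem for data-driven weights in shrinkage estimation of discrete probabilities. We first recall where the problem comes from. Sample fractions are unbiased but unstable when a table has many cells, so they are often averaged with a low-dimensional target. The weight of the target has to be estimated. One expects it to vanish asymptotically when the target is wrong and to remain substantial when it is right.

Data-driven weights for multinomial probabilities go back at least to Fienberg and Holland (1973) and, for cross-validation, to Stone (1974). Hausser and Strimmer (2009) applied the mean squared error (MSE) formula of Ledoit and Wolf (2003) to the uniform target. Sechidis et al. (2019, 2020) applied it to the product of the marginals. Łazęcka and Mielniczuk (2022), cited below as ŁM, proposed minimising the squared error (SE) and estimating the minimiser by cross-validation. Their main asymptotic result, Theorems 3 and 4, describes both estimated weights for both targets. Theirs is the only proof of it that we know.

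The viewpoint we use comes from independence testing. The squared distance between a table and the product of its marginals is the squared norm of a cross-covariance (Gretton et al. 2005). Up to a constant it is a squared distance covariance (Lyons 2013), and the null limit of its sample version is known; see Zhang (2024) and the references there. Muandet et al. (2016) and Ramdas and Wehbe (2015) studied shrinkage of cross-covariances with leave-one-out weights. Their loss concerns the covariance rather than the distribution, so their weights differ from those below. Our algebraic tools are classical: the orthogonal decomposition of Hoeffding (1948) and the one-observation update of a covariance (cf. Welford 1962). We derive the instances we need.

The contribution of the paper is twofold. First, we prove Theorems 3 and 4 of ŁM directly from the definitions. The only limit theorems quoted are the strong law of large numbers, the multivariate central limit theorem, and the Slutsky and continuous mapping theorems. Secondly, we extend the finite-sample ordering of the two weights from the uniform target to the independence target.

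Section 2 introduces the estimators and outlines the previous proof. Section 3 derives the closed forms, and Sect. 4 deduces the limit theorem. The ordering is proved in Sect. 5, and Sect. 6 sums up. The two appendices contain complements which the main proof does not use.

## 2 Shrinkage estimators: setting and previous approach

### 2.1 Regularisation parameters

We observe $n\ge2$ independent draws from a distribution $p$ on $m\ge 2$ cells. Let $B_i$ be the array with 1 in the cell of the $i$th observation and 0 elsewhere. A bar denotes a sample mean, so the maximum likelihood estimator is $\hat p=\bar B$. We write $\Sigma$ for the covariance matrix of $B_1$. Matrices are treated as vectors with the Euclidean inner product, so that $\langle vw^\top,v'w'^\top\rangle=\langle v,v'\rangle\langle w,w'\rangle$.

The departure $\Delta$ of $p$ from the target is defined in two cases.

- **Case U.** We put $\Delta=p-u$, where $u\equiv1/m$.
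- **Case Ind.** The observations are pairs $(X_i,Y_i)$, and $p$ is a $k\times l$ table, $k,l\ge2$, with marginals $r$ and $s$. We put $\Delta=p-rs^\top$.

Let $\delta=\|\Delta\|^2$. A hat over a function of $p$ means its value at $\hat p$. The shrinkage estimator is then $\hat p_\lambda=\hat p-\lambda\hat\Delta$. The squared error $\|\hat p_\lambda-p\|^2$ and its mean are quadratic in $\lambda$, with minimisers

$$
\lambda_{SE}=\frac{\langle\hat p-p,\hat\Delta\rangle}{\hat\delta},\qquad
\lambda_{MSE}=\frac{\mathbb E\langle\hat p-p,\hat\Delta\rangle}{\mathbb E\,\hat\delta}. \tag{1}
$$

For given $n$, the second ratio is a function of $p$. Its value at $\hat p$ is the plug-in estimator $\hat\lambda_{MSE}$. In the first ratio, cross-validation replaces the unknown $\langle p,\hat\Delta\rangle$ by $n^{-1}\sum_i\langle B_i,\hat\Delta_{-i}\rangle$, where $\hat\Delta_{-i}$ is computed without the $i$th observation. This gives

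$$
\hat\lambda_{SE}=\frac1{n\hat\delta}\sum_{i=1}^n\langle B_i,\hat\Delta-\hat\Delta_{-i}\rangle. \tag{2}
$$

These are the estimators of Sects. 2 and 3.1 in ŁM. As in their limit theorems, the parameters are not truncated to $[0,1]$. A superscript $U$ or $Ind$ indicates the case. If $\hat\delta=0$, then (2) is undefined and $\hat p_\lambda$ does not depend on $\lambda$. The values assigned to the parameters on this event will not affect any limit.

### 2.2 The previous proof

Case U is elementary, and our treatment of it is essentially that of ŁM. The work lies in case Ind, where their proof has three stages:

1. Five moment formulas are established for each cell. This requires going through the fifteen coincidence patterns of four sample indices and the five patterns of three.
2. These formulas and the cross-validation formula are expanded in powers of $1/n$, and the resulting polynomials are reduced under independence.
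3. The second-order delta method is applied to $\hat\delta$.

The first two stages are long because $\hat p$ and $\hat r\hat s^\top$ are handled separately, and most terms cancel afterwards. We centre the observations and handle the difference directly. Only two index patterns then survive, and the identity used for the centring also replaces the other two stages.

## 3 Regularisation parameters: closed forms

In case U let $W_i=B_i-u$. In case Ind we have $B_i=e_{X_i}e_{Y_i}^\top$, where $e_x$ is a coordinate vector, and we let

$$
\xi_i=e_{X_i}-r,\qquad \eta_i=e_{Y_i}-s,\qquad W_i=\xi_i\eta_i^\top .
$$

In both cases $\mathbb EW_i=\Delta$. Define the following polynomials in $p$:

$$
\alpha=\mathbb E\langle B_1-p,W_1\rangle=\mathbb E\langle B_1,W_1-\Delta\rangle,\qquad
\beta=\mathbb E\|W_1\|^2,\qquad \gamma=\langle p,\Delta\rangle .
$$

In case U we put $a=1-1/m$, and $\alpha=1-\|p\|^2$ is the Gini index of $p$. In case Ind we put $a=\mathbb E\|\xi_1\|^2\,\mathbb E\|\eta_1\|^2$, the product of the marginal Gini indices. Here $\langle B_1,W_1\rangle=(1-r(X_1))(1-s(Y_1))$, and subtracting $\gamma$ from its mean gives

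$$
\alpha=\sum_{x,y}p(x,y)\big(1-p(x,y)-r(x)-s(y)+2r(x)s(y)\big). \tag{3}
$$

**Lemma 1** *If $n\ge2$ and $\hat\delta>0$, then*

$$
\hat\lambda^U_{MSE}=\frac{\hat\alpha}{n\hat\delta+\hat\alpha},\qquad
\hat\lambda^U_{SE}=\frac{\hat\alpha}{(n-1)\hat\delta}, \tag{4}
$$

$$
\hat\lambda^{Ind}_{MSE}=\frac{n\hat\alpha}{(n-1)^2\hat\delta+(n-1)\hat\beta+\hat a+\hat\delta},\qquad
\hat\lambda^{Ind}_{SE}=\frac{n\hat\alpha+\hat\gamma}{(n-1)^2\hat\delta}. \tag{5}
$$

*Proof* The expectations below are computed for an arbitrary $p$, with zero entries allowed, so the results may be evaluated at $\hat p$.

In case U we have $\hat\Delta=\Delta+(\hat p-p)$. Hence the two expectations in (1) are $\alpha/n$ and $\delta+\alpha/n$. Moreover, $\hat\Delta-\hat\Delta_{-i}=(B_i-\hat p)/(n-1)$. This gives (4).

In case Ind, $\hat\Delta$ is the sample covariance of the vectors $e_{X_i}$ and $e_{Y_i}$. A covariance is unchanged by shifts, so

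$$
\hat\Delta=\bar W-\bar\xi\,\bar\eta^\top , \tag{6}
$$

and this remains true with any centring vectors in place of $r$ and $s$. Separating the diagonal terms of $\bar\xi\bar\eta^\top$, we get

$$
n^2\hat\Delta=(n-1)\sum_iW_i-R,\qquad R=\sum_{i\ne j}\xi_i\eta_j^\top .
$$

Each term of $R$ is a product of centred factors from two different observations, so $\mathbb E(R\mid B_i)=0$ for every $i$. Thus $R$ is orthogonal in $L^2$ to $\hat p-p$ and to $\sum_iW_i$.

A term $\mathbb E\langle\xi_i,\xi_{i'}\rangle\langle\eta_j,\eta_{j'}\rangle$ of $\mathbb E\|R\|^2$ vanishes if some index occurs only once. This leaves $(i',j')=(i,j)$, which contributes $a$, and $(i',j')=(j,i)$, which contributes $\mathbb E\langle W_i,W_j\rangle=\delta$. Therefore

$$
\begin{aligned}
n^2\,\mathbb E\langle\hat p-p,\hat\Delta\rangle&=(n-1)\alpha,\\
n^4\,\mathbb E\,\hat\delta&=(n-1)^2\big(n\beta+n(n-1)\delta\big)+n(n-1)(a+\delta).
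\end{aligned} \tag{7}
$$

Substitution into (1) gives the first formula in (5).

For the second, apply (6) to the sample without observation $i$, centred at $\hat r$ and $\hat s$. Write $\hat W_i=(e_{X_i}-\hat r)(e_{Y_i}-\hat s)^\top$. Over the full sample the centred vectors sum to zero and the $\hat W_j$ sum to $n\hat\Delta$. Hence

$$
\hat\Delta_{-i}=\frac{n\hat\Delta-\hat W_i}{n-1}-\frac{\hat W_i}{(n-1)^2},
\qquad\text{that is,}\qquad
\hat\Delta-\hat\Delta_{-i}=\frac{n(\hat W_i-\hat\Delta)+\hat\Delta}{(n-1)^2}.
$$

Take the inner product with $B_i$ and average over $i$. A sample average is an expectation under $\hat p$, so the result is $(n\hat\alpha+\hat\gamma)/(n-1)^2$. Together with (2), this proves the second formula. □

## 4 Limits of the estimated regularisation parameters

We can now prove the main result.

**Theorem 1** (Theorems 3 and 4 in ŁM) *Let $p$ be fixed, with all entries positive. In (i)–(iii) let $n\to\infty$.*

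(i) *If $p\ne u$ in case U, or $p\ne rs^\top$ in case Ind, then $n\hat\lambda_{MSE}\to c$ and $n\hat\lambda_{SE}\to c$ almost surely. In case U,*

$$
c=\frac{\sum_xp(x)(1-p(x))}{\sum_x(p(x)-1/m)^2}>0,
$$

*and in case Ind,*

$$
c=\frac{\sum_{x,y}p(x,y)\big(1-p(x,y)-r(x)-s(y)+2r(x)s(y)\big)}{\sum_{x,y}(p(x,y)-r(x)s(y))^2}.
$$

(ii) *If $p=u$, then, with $Q\sim\chi^2_{m-1}$,*

$$
\big(\hat\lambda^U_{MSE},\hat\lambda^U_{SE}\big)\xrightarrow{d}\Big(\frac{m-1}{m-1+Q},\ \frac{m-1}{Q}\Big).
$$

(iii) *If $p=rs^\top$, then*

$$
\big(\hat\lambda^{Ind}_{MSE},\hat\lambda^{Ind}_{SE}\big)\xrightarrow{d}\Big(\frac{a}{a+\tilde Q},\ \frac{a}{\tilde Q}\Big).
$$

*Here $a=\sum_{x,y}r(x)(1-r(x))s(y)(1-s(y))$ and $\tilde Q=Z^\top AZ$, where $Z\sim\mathcal N(0,\Sigma)$ and $A$ is half the Hessian at $p$ of $\delta$, viewed as a function of the $kl$ entries of the table.*

(iv) *For every $n\ge2$ and every sample with $\hat\delta>0$, we have $\hat\lambda^U_{SE}\ge\hat\lambda^U_{MSE}$.*

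*Proof* By the strong law, $\hat p\to p$ almost surely. Hence $\hat\alpha,\hat\beta,\hat\gamma,\hat\delta,\hat a$ converge almost surely to $\alpha,\beta,\gamma,\delta,a$. If $\delta>0$, then eventually $\hat\delta>0$, and Lemma 1 gives (i) with $c=\alpha/\delta$. Part (iv) follows from (4), since $\hat\alpha=1-\|\hat p\|^2\ge0$.

Now let $\Delta=0$. Then $\gamma=\delta=0$ and $\alpha=\beta=a>0$. This is immediate in case U. In case Ind it holds because $\mathbb E\langle B_1,W_1\rangle$ and $\mathbb E\|W_1\|^2$ factorise by independence. On $\{\hat\delta>0\}$, Lemma 1 therefore reads in both cases

$$
\hat\lambda_{MSE}=\frac{a+o(1)}{n\hat\delta+a+o(1)},\qquad
\hat\lambda_{SE}=\frac{a+o(1)}{n\hat\delta}, \tag{8}
$$

where the $o(1)$ terms tend to zero almost surely.

By the central limit theorem, $\sqrt n\,\bar W\xrightarrow{d}G$, a centred Gaussian array with the covariance of $W_1$. In case U we have $\hat\Delta=\bar W$. In case Ind we have (6), and $(\sqrt n\,\bar\xi)\bar\eta^\top\to0$ in probability. Thus in both cases $n\hat\delta\xrightarrow{d}\|G\|^2$. This limit is positive almost surely, because $G$ is Gaussian and $\mathbb E\|G\|^2=a>0$. So $P(\hat\delta=0)\to0$, and (8) yields

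$$
(\hat\lambda_{MSE},\hat\lambda_{SE})\xrightarrow{d}\Big(\frac a{a+\|G\|^2},\ \frac a{\|G\|^2}\Big).
$$

It remains to put $\|G\|^2$ in the stated forms. In case U, the covariance of $\sqrt m\,G$ is $I-m^{-1}\mathbf 1\mathbf 1^\top$, an orthogonal projection of rank $m-1$. Hence $m\|G\|^2\sim\chi^2_{m-1}$. As $ma=m-1$, we obtain (ii).

In case Ind, the derivative of $\Delta$ at $p$ is the linear map $Jh=h-(h\mathbf 1)s^\top-r(\mathbf 1^\top h)$. Since $\Delta$ vanishes at $p$, we have $\delta(p+h)=\|Jh\|^2+O(\|h\|^3)$, so $A=J^\top J$. Substitution gives $J(B_1-p)=W_1$. Hence $G$ is distributed as $JZ$, and $\|G\|^2$ as $Z^\top AZ$. This proves (iii). □

**Remark 1** Under independence, the covariance of $W_1$ is the Kronecker product of $\operatorname{diag}(r)-rr^\top$ and $\operatorname{diag}(s)-ss^\top$. Let $\mu_i$ and $\nu_j$ be the eigenvalues of these two matrices. Then $\tilde Q$ is distributed as $\sum_{i,j}\mu_i\nu_jN_{ij}^2$, with independent standard normal $N_{ij}$. This is the form known for distance covariance (cf. Zhang 2024).

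## 5 Finite-sample ordering for the independence target

In case Ind, Remark 3 of ŁM asserts the ordering of the two parameters only for their distributional limits. Lemma 1 shows that the estimators themselves are ordered.

**Theorem 2** *In case Ind, for every $n\ge2$ and every sample with $\hat\delta>0$,*

$$
0\le\hat\lambda^{Ind}_{MSE}\le\frac{\hat\alpha}{(n-1)\hat\delta}\le\hat\lambda^{Ind}_{SE}.
$$

*Proof* We claim that every table $p$ satisfies $\beta\ge\delta$, $\alpha+\gamma\ge0$ and $\alpha\ge0$. The first is Jensen's inequality. For the other two, take three independent observations from $p$. Then

$$
\kappa:=\alpha+\gamma=\mathbb E\big[(1-r(X_1))(1-s(Y_1))\big]=P(X_1\ne X_2,\,Y_1\ne Y_3)\ge0 .
$$

By the definition of $\gamma$ and inclusion–exclusion,

$$
\begin{aligned}
\gamma&=P(X_1=X_2,\,Y_1=Y_2)-P(X_1=X_2,\,Y_1=Y_3)\\
&=P(X_1\ne X_2,\,Y_1\ne Y_2)-\kappa .
\end{aligned}
$$

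If $Y_1\ne Y_2$, then $Y_3$ differs from $Y_1$ or from $Y_2$. By symmetry the last probability is thus at most $2\kappa$, so $\alpha=\kappa-\gamma\ge0$. (This use of the triangle inequality is familiar for distance covariance; see Edelmann et al. 2022.)

Apply the claim to $\hat p$. In (5), the denominator of the first ratio is at least $n(n-1)\hat\delta$, and its numerator is non-negative. The numerator of the second ratio is at least $(n-1)\hat\alpha$. □

## 6 Conclusions

We have reproved the limit theorem of ŁM under its original assumptions. For the independence target, the shift formula (6) supplies the two expectations in the plug-in parameter, the leave-one-out correction and the Gaussian limit. Cell-by-cell moments, their expansions and the second-order delta method are no longer needed. Because the formulas in Lemma 1 are exact, they also order the two parameters in finite samples.

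## A Moments for a single cell

The cell moments in Theorem 1 of ŁM were not needed above, but they too can be found without listing index patterns. We use the standard generating function for factorial moments.

Fix $(x,y)$ and abbreviate $p=p(x,y)$, $r=r(x)$, $s=s(y)$. Let $K$, $L$ and $N$ be the counts of row $x$, column $y$ and cell $(x,y)$. Write $(n)_j=n(n-1)\cdots(n-j+1)$. Independence of the observations gives

$$
\mathbb E(1+t)^K(1+v)^L=(1+rt+sv+ptv)^n .
$$

Comparing coefficients, we find

$$
\begin{aligned}
\mathbb E\,KL&=(n)_2rs+np,\\
\mathbb E\,(K)_2L&=(n)_3r^2s+2(n)_2rp,\\
\mathbb E\,K(L)_2&=(n)_3rs^2+2(n)_2sp,\\
\mathbb E\,(K)_2(L)_2&=(n)_4r^2s^2+4(n)_3rsp+2(n)_2p^2 .
\end{aligned}
$$

Since $K^2=(K)_2+K$, and likewise for $L$, the four lines add up to

$$
n^4\,\mathbb E(\hat r\hat s)^2=(n)_4r^2s^2+(n)_3rs(r+s+4p)+(n)_2\big(rs+2p(p+r+s)\big)+np .
$$

By symmetry, $\mathbb E\,NKL=np\,\mathbb E(K'+1)(L'+1)$, where the primes denote counts among $n-1$ observations. Hence

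$$
n^2\,\mathbb E(\hat p\hat r\hat s)=p\big((n-1)((n-2)rs+p+r+s)+1\big).
$$

Subtracting $p\,\mathbb E\,KL$ gives

$$
n^2\operatorname{Cov}(\hat p,\hat r\hat s)=p\big((n-1)(r+s-2rs)+1-p\big).
$$

The remaining two formulas are the binomial moments $\operatorname{Var}\hat p=p(1-p)/n$ and $\mathbb E\hat p^2=p((n-1)p+1)/n$.

## B Theoretical minimisers under independence

Under independence, Appendix C of ŁM gives $\lambda^{Ind}_{MSE}\to1$ and leaves the limit of $\lambda^{Ind}_{SE}$ open. Our representation determines both.

**Theorem 3** *Let $p=rs^\top$ be fixed, with positive entries, and consider the untruncated minimisers (1). Then $\lambda^{Ind}_{MSE}=1$ for every $n\ge2$, and as $n\to\infty$,*

$$
\lambda^{Ind}_{SE}\xrightarrow{d}1+\frac{\langle G,H\rangle}{\|G\|^2}.
$$

*Here $G$ and $H$ are independent centred Gaussian arrays with the covariances of $W_1$ and of $\xi_1s^\top+r\eta_1^\top$, respectively.*

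*Proof* The first claim is (7) with $\delta=0$ and $\alpha=\beta=a$.

For the second, put $V_i=\xi_is^\top+r\eta_i^\top$, so that $B_i-p=W_i+V_i$. As $\xi_1$ and $\eta_1$ are centred and independent, every entry of $W_1$ is uncorrelated with every entry of $V_1$. The central limit theorem and (6) give

$$
\sqrt n\,(\hat\Delta,\ \hat p-p)\xrightarrow{d}(G,\ G+H)
$$

with $G$ and $H$ independent. Since $G\ne0$ almost surely, the continuous mapping theorem applies to (1). □
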